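# SHARP LIMITS FOR GLOBAL ERROR BOUNDS OF MAX-TYPE INEQUALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** López and Vera de Serio proved that a consistent system $\{\max_i a_{ti}x_i\ge b_t,\ t\in T\}$ on $\mathbb R^n_+$, with non-negative data, has a global linear error bound if its non-zero coefficients $a_{ti}$ are bounded away from zero. We determine what survives without this hypothesis. For every stable system, the distance to the solution set tends to zero with the residual, uniformly on the orthant. The rate can be arbitrarily slow, even in the plane with $b_t=1$ and $C^\infty$ coefficients on $T=[0,1]$. In contrast, the linear bound holds whenever $\inf_t b_t>0$ and the solution set is non-empty and definable in an o-minimal structure. This gives an exact threshold for consistent systems in $n\ge2$ variables, indexed by a cube, with positive right-hand sides and data in a strongly log-convex Denjoy–Carleman class. If the class is quasianalytic, they all have global linear error bounds; otherwise they have no common rate. For unit right-hand sides, the uniform convergence extends from the orthant to a proper cone if and only if the cone is polyhedral.

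**Key words:** *global error bounds, max-type functions, monotonic analysis, semi-infinite systems, o-minimal structures, quasianalytic classes*

**Mathematics Subject Classification:** *90C34, 90C31, 49J53, 26E10*

## 1 Introduction

In Rubinov's monotonic analysis [17], the role of the linear forms is played by elementary functions such as the *max-type functions*
$$\langle a,x\rangle:=\max_{1\le i\le n}a_ix_i,\qquad a,x\in\mathbb R^n_+ .$$
The theory is designed for global problems, so it is natural to ask how much of Hoffman's global error bound [8] it retains.

Consider a system $\sigma=\{\langle a_t,x\rangle\ge b_t,\ t\in T\}$, with $a_t\in\mathbb R^n_+$ and $b_t\ge0$, whose solution set $F\subset\mathbb R^n_+$ is non-empty. Its *residual* and its *error modulus* are
$$r(y):=\sup_{t\in T}\,(b_t-\langle a_t,y\rangle)^+,\qquad \omega_\sigma(s):=\sup\{d(y,F): y\in\mathbb R^n_+,\ r(y)\le s\}.$$
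A *global linear error bound* is an inequality $d(y,F)\le k\,r(y)$ valid on all of $\mathbb R^n_+$. The system is *stable* if it stays consistent under all uniformly small perturbations that keep the data non-negative.

López and Vera de Serio [13], continuing their work with Rubinov on min-type systems [12], characterized stability in several ways. For an error bound on the whole orthant [13, Proposition 5.8 and Theorem 5.9] they required the extra condition
$$\inf\{a_{ti}: t\in T,\ a_{ti}>0\}>0. \tag{1.1}$$
When $T$ is an interval and the data are continuous, (1.1) fails as soon as one coefficient vanishes somewhere without vanishing identically. Our objective is to find out how far the global bound can be extended beyond (1.1). We prove the following.

* Every stable system satisfies $\omega_\sigma(s)\to0$ as $s\downarrow0$ (Theorem 3.2).
* If $0<\inf b_t\le\sup b_t<\infty$ and $n\ge 2$, the possible moduli are, near zero and up to constant factors, exactly the concave gauges (Theorem 4.2). Arbitrarily slow moduli occur with $C^\infty$ data on $[0,1]$ (Theorem 4.3).
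* If $\inf b_t>0$ and $F$ is definable in an o-minimal structure, a global linear error bound holds without (1.1) (Theorem 5.2). This covers analytic data on a cube. On the Denjoy–Carleman scale, the passage from a linear bound to no rate at all happens exactly where quasianalyticity is lost (Theorem 5.3).

The general results known to us do not give these conclusions, because $F$ is unbounded and usually non-convex. Deng's global bound [4] concerns convex systems. The passage from local to semi-local constants uses a convex graph in [2], and local compactness in [1]. For polynomial semi-infinite systems, [11] gives local Hölder bounds whose exponents depend on the degree and the dimensions. Global bounds for polynomials need conditions at infinity [7]. The general gradient estimates at infinity for definable functions [3], [10] lose a factor $\|x\|$, and removing such a factor is precisely the difficulty here. From that literature we borrow the comparison of derivatives along a definable curve, which we combine with the order of the orthant.

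Section 2 collects the tools. Section 3 proves the qualitative bound, Section 4 the lower bounds, and Section 5 the linear bound and the threshold. Section 6 shows that the orthant can be replaced only by polyhedral cones.

## 2 Notation and Preliminary Results

We use the $l^\infty$-norm on $\mathbb R^n$ and the supremum distance for the data. In addition:

* $\mathbf 1$ is the vector of ones, and $x\le y$, $x\vee y$ and $x^+$ are taken coordinatewise;
* $F(b^1)$ is the solution set obtained when $b$ is replaced by $b^1\in\mathbb R^T_+$;
* $F_t$ is the solution set of the $t$-th inequality;
* $\delta:=\inf_t\|a_t\|$ and $\beta:=\inf_tb_t$;
* $\operatorname{ex}(A,A'):=\sup_{x\in A}d(x,A')$, with $d(x,\emptyset)=+\infty$, and $d_H$ is the Hausdorff distance;
* a *gauge* is a non-decreasing $\omega:\mathbb R_+\to\mathbb R_+$ that is positive on $]0,\infty[$ and has $\omega(0+)=\omega(0)=0$;
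* two functions are *equivalent* if their ratio lies between positive constants for all small $s>0$.

We need two facts from [13].

**(A)** For a consistent system, stability is equivalent to each of the following: $\delta>0$; Berge lower semicontinuity of the feasible set mapping at $\sigma$; $F(b^1)\ne\emptyset$ for all $b^1$ near $b$ [13, Propositions 4.3, 4.13 and 4.16].

**(B)** For a consistent system, $d(y,F)=\sup_td(y,F_t)$. If $a_t\ne\mathbf 0$, then $d(y,F_t)=\min_{i:\,a_{ti}>0}(b_t/a_{ti}-y_i)^+$ [13, Proposition 5.6]. See also [14].

A consistent system with $\beta>0$ is stable, since $\|a_t\|\ge\beta/\|z\|$ for any $z\in F$.

The set $F$ is closed and *co-normal*, that is, $F+\mathbb R^n_+\subset F$. For any such set, $y\vee z\in F$ whenever $z\in F$. Hence
$$d(y,F)\le\|(z-y)^+\|\qquad(y\in\mathbb R^n_+,\ z\in F), \tag{2.1}$$
and in particular $d(y,F)\le d(\mathbf 0,F)$. We define the *dilation modulus* of $F$ by
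$$\mu_F(\eta):=\sup_{x\in F}d((1-\eta)x,F),\qquad 0\le\eta<1 .$$

**Lemma 2.1.** *Let $\sigma$ be consistent.*

*(i) If $0\le s<\beta$, then $\omega_\sigma(s)\le\mu_F(s/\beta)$. If also $B:=\sup_tb_t<\infty$, then $\omega_\sigma(s)\ge\mu_F(s/B)$.*

*(ii) If $\delta>0$, $s\ge0$ and $0<\eta<1$, then*
$$\omega_\sigma(s)\le\mu_F(\eta)+\frac{s}{\eta\delta},\qquad \operatorname{ex}(F,F(b+s))\le\frac{\mu_F(\eta)}{1-\eta}+\frac{s}{\eta\delta}.$$

*Proof.* (i) If $r(y)\le s$, then $\langle a_t,y\rangle\ge(1-s/\beta)b_t$ for all $t$, so $y\in(1-s/\beta)F$. On the other hand, every point of $(1-s/B)F$ has residual at most $s$.

(ii) For $x\in\mathbb R^n_+$ put $\hat x:=\frac{x}{1-\eta}\vee\frac{s}{\eta\delta}\mathbf 1$. A maximum dominates a convex combination, so
$$\langle a_t,\hat x\rangle\ge\max\Big\{\frac{\langle a_t,x\rangle}{1-\eta},\frac s\eta\Big\}\ge\langle a_t,x\rangle+s .$$
Moreover $\|\hat x-x/(1-\eta)\|\le s/(\eta\delta)$.

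If $r(y)\le s$, then $\hat y\in F$ and $\|y-(1-\eta)\hat y\|\le s/(\eta\delta)$. This gives the first inequality. If $x\in F$, take $z\in F$ within $\mu_F(\eta)$ of $(1-\eta)x$. Then $\hat z\in F(b+s)$, and estimating $\|x-\hat z\|$ gives the second. □

**Remark 2.2.** If $\beta>0$ and $r(y)\le\beta/2$, the proof of (i) gives $d(y,F)\le2\|y\|r(y)/\beta$. So such a system has a linear error bound on every bounded set, and any failure takes place at infinity.

An *o-minimal structure* is always understood to expand the real field. Its definable sets are closed under first-order constructions, and its definable subsets of $\mathbb R$ are finite unions of points and intervals. The semialgebraic sets are the basic example. We use two standard facts [6, Chapters 3, 6 and 7].

**(C)** A definable family of non-empty sets has a definable selection.

**(D)** A definable function on a half-line is, for large arguments, of constant sign, monotone and $C^1$, with definable derivative.

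Finally, let $M=(M_p)_{p\ge0}$ be a sequence with $M_0=1$ such that $M_p/p!$ is non-decreasing and log-convex. All sequences $M$ below are of this kind. The *Denjoy–Carleman class* $C\{M\}$ on $[0,1]^m$ consists of the restrictions of smooth functions $g$ satisfying $|\partial^\alpha g|\le A^{|\alpha|+1}M_{|\alpha|}$ near the cube, for some $A$ and all $\alpha$. It is *quasianalytic* exactly when $\sum_pM_p/M_{p+1}=\infty$. For instance, $M_p=p!$ gives the analytic functions, whereas the Gevrey classes $M_p=(p!)^{1+\varepsilon}$ are not quasianalytic.

**(E)** If $C\{M\}$ is quasianalytic, its members are definable in a common o-minimal structure [16].

**(F)** If $\ell_0\ge\ell_1\ge\dots>0$ and $\ell=\sum_p\ell_p<\infty$, there is a smooth $\varphi\ge0$ supported in $[0,\ell]$ with $\int\varphi=1$ and $|\varphi^{(p)}|\le2^p/(\ell_0\cdots\ell_p)$ for all $p$ [9, Theorem 1.3.5].

## 3 Global Stability of a Max-type System

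Dickson's lemma [5] states that every subset of $\{0,1,2,\dots\}^n$ has finitely many minimal elements. It serves here as a substitute for compactness.

**Lemma 3.1.** *Let $F\subset\mathbb R^n_+$ be non-empty, closed and co-normal, and let $\rho>0$. There is a finite set $Z\subset F$ such that each $x\in F$ satisfies $z\le x+\rho\mathbf 1$ for some $z\in Z$. Consequently, $\mu_F(\eta)\to0$ as $\eta\downarrow0$.*

*Proof.* Let $Z$ be the set of minimal elements of $F\cap\rho\mathbb Z^n$. Rounding $x\in F$ upwards to the grid gives a point of $F$, and this point dominates some $z\in Z$. Then
$$z-(1-\eta)x=(1-\eta)(z-x)+\eta z\le\rho\mathbf 1+\eta z .$$
By (2.1), $\mu_F(\eta)\le\rho+\eta\max_{z\in Z}\|z\|$. Since $\rho$ is arbitrary, the last assertion follows. □

**Theorem 3.2.** *For a consistent system $\sigma$, the following are equivalent:*

*(i) $\sigma$ is stable;*

*(ii) $\operatorname{ex}(F,F^1)\to0$ as $\sigma^1\to\sigma$, where $F^1$ is the solution set of $\sigma^1$;*

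*(iii) $d_H(F(b^1),F)\to0$ as $b^1\to b$.*

*When they hold, $\omega_\sigma(s)\to0$ as $s\downarrow0$.*

*Proof.* Each of (ii) and (iii) forces the nearby solution sets to be non-empty. So each implies (i), by definition or by (A).

Assume (i), fix $\rho>0$, and take $Z$ from Lemma 3.1. By (A), for $\sigma^1$ near $\sigma$ the set $F^1$ has a point within $\rho$ of each $z\in Z$. Then (2.1), applied to $F^1$, gives $\operatorname{ex}(F,F^1)\le2\rho$. This proves (ii).

Next take $\eta=\sqrt s$ in Lemma 2.1(ii). By Lemma 3.1, both $\omega_\sigma(s)$ and $\operatorname{ex}(F,F(b+s))$ tend to zero. If $\|b^1-b\|\le s$, then $F(b+s)\subset F(b^1)\subset\{y:r(y)\le s\}$, and (iii) follows. □

**Example 3.3.** Stability cannot be dropped from the last assertion. The system $\{\max\{x_1/j^2,x_2/j\}\ge1/j,\ j=1,2,\dots\}$ has $F=\{x\in\mathbb R^2_+:x_2\ge1\}$. For a positive integer $m$, the point $(m,0)$ has residual at most $1/m$ and lies at distance $1$ from $F$.

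## 4 Lower Bounds for the Error Modulus

Let $\alpha_1\ge\alpha_2\ge\dots>0$ and $\frac12\ge h_1>h_2>\dots$ be sequences tending to zero. The associated *staircase system* in $\mathbb R^2_+$ is
$$\sigma=\big\{\max\{\alpha_jx_1,(1-h_j)x_2\}\ge1,\ j=1,2,\dots\big\}. \tag{4.1}$$
It is consistent and has $\beta=1$, so it is stable.

**Lemma 4.1.** *For the system (4.1) and $0<s<1$,*
$$\sup_j\min\Big\{\frac s{\alpha_j},\,h_j-h_{j+1}\Big\}\ \le\ \omega_\sigma(s)\ \le\ 2s+2\sup_j\min\Big\{\frac s{\alpha_j},\,h_j\Big\}.$$

*Proof.* Put $c_j:=1/(1-h_j)$. Then $c_j\le1+2h_j\le2$ and $c_j-c_{j+1}\ge h_j-h_{j+1}$.

The point $z=(1/\alpha_j,c_{j+1})$ satisfies the first $j$ inequalities through its first coordinate, and the others through its second. Hence $y=(1-s)z$ has residual at most $s$. By (B),
$$d(y,F)\ge d(y,F_j)\ge\min\{s/\alpha_j,\ c_j-c_{j+1}\},$$
which gives the lower estimate.

Now let $y$ be any point with $r(y)\le s$. Letting $j\to\infty$ shows that $y_2\ge1-s$. Fix $j$. If $(1-h_j)y_2\ge1-s$, then $d(y,F_j)\le sc_j\le2s$. Otherwise $\alpha_jy_1\ge1-s$, and $d(y,F_j)\le\min\{s/\alpha_j,\ 2h_j+s\}$. The upper estimate follows from (B). □

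**Theorem 4.2.** *(i) If $\sigma$ is consistent and $0<\inf_tb_t\le\sup_tb_t<\infty$, then $\omega_\sigma$ is equivalent to a concave gauge.*

*(ii) Every concave gauge is equivalent to $\omega_\sigma$ for some consistent system in $\mathbb R^2_+$ with all $b_t=1$.*

*Proof.* (i) Let $\psi(u):=\mu_F(1-e^{-u})=\operatorname{ex}(e^{-u}F,F)$. This function is non-decreasing and tends to $0$ at $0$, by Lemma 3.1. Testing with a point of $F$ of least norm gives $\psi(u)\ge(1-e^{-u})d(\mathbf 0,F)>0$ for $u>0$.

The triangle inequality for the excess gives $\psi(u+v)\le e^{-u}\psi(v)+\psi(u)$. Thus $\psi$ is subadditive, and
$$\psi(v)\le(1+v/u)\,\psi(u)\qquad(u,v>0). \tag{4.2}$$
As for any modulus of continuity, $\omega(v):=\inf_{u>0}(1+v/u)\psi(u)$ is then a concave gauge with $\psi\le\omega\le2\psi$. By Lemma 2.1(i) and (4.2), $\omega_\sigma$ is equivalent to $\psi$.

(ii) If $\omega(s)/s$ is bounded, the single inequality $\max\{x_1,x_2\}\ge1$ will do. Otherwise normalize $\omega(1)=1$, and choose $1=s_0>s_1>\dots\to0$ with $\omega(s_j)=2^{-j}$. Put $h_j:=2^{-j}$ and $\alpha_j:=s_j/\omega(s_j)$. By concavity, $(\alpha_j)$ is non-increasing and tends to zero, and
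$$\min\{s/\alpha_j,h_j\}=\omega(s_j)\min\{s/s_j,1\}\le\omega(s).$$
Also $s\le\omega(s)$ on $[0,1]$, so Lemma 4.1 gives $\omega_\sigma\le4\omega$ on $]0,1[$. For $s_j\le s<s_{j-1}$, the same lemma gives $\omega_\sigma(s)\ge2^{-j-1}\ge\omega(s)/4$. □

Adding variables with zero coefficients does not change $\omega_\sigma$, so (ii) holds in every dimension $n\ge2$. The next result shows that neither compactness of $T$ nor smoothness of the data restores a rate.

**Theorem 4.3.** *Let $C\{M\}$ be non-quasianalytic, and let $\omega$ be any gauge. There is a stable system*
$$\sigma=\big\{\max\{\alpha(t)x_1,(1-h(t))x_2\}\ge1,\ t\in[0,1]\big\},$$
*with $\alpha,h\in C\{M\}$ non-decreasing, such that $\omega_\sigma(s)\ge\omega(s)$ for all small $s>0$.*

*Proof.* We first build step functions. Apply (F) to $\ell_p:=\min\{2M_p/M_{p+1},\varepsilon\}$. This sequence is non-increasing, and its sum tends to zero with $\varepsilon$. It equals $2M_p/M_{p+1}$ for large $p$, so $|\varphi^{(p)}|\le C_\varepsilon M_{p+1}$ for all $p$.

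Integrating and translating, we obtain for each $l$ a smooth non-decreasing function $\theta_l$ and a constant $N_l\ge1$ such that
$$\theta_l(t)=0\ \ (t\le2^{-l-1}),\qquad\theta_l(t)=1\ \ (t\ge2^{-l}),\qquad|\theta_l^{(p)}|\le N_lM_p\ \ (p\ge0).$$

Now choose three positive sequences that decrease strictly to zero, in this order:

* $h_j$, with $h_j\le2^{-j}/N_{2j}$;
* $s_j<1$, with $\omega(s_j)\le h_{j+1}-h_{j+2}$;
* $\alpha_j$, with $\alpha_j\le\min\{s_j,\ 2^{-j}/N_{2j+1}\}$.

Define
$$h:=\sum_{j\ge1}(h_j-h_{j+1})\theta_{2j},\qquad\alpha:=\sum_{j\ge1}(\alpha_j-\alpha_{j+1})\theta_{2j+1}.$$
The series of $p$-th derivatives converge uniformly and are bounded by $M_p$. So $\alpha,h\in C\{M\}$.

Write $a_t=(\alpha(t),1-h(t))$ and $a^j=(\alpha_j,1-h_j)$. Then $a_t=a^j$ at $t=4^{-j}$, and $a_t=a^1$ for $t\ge1/4$. On $[2^{-2j-1},2^{-2j}]$ we have $\alpha=\alpha_j$ and $h\le h_j$, so $a_t\ge a^j$. On $[2^{-2j-2},2^{-2j-1}]$ we have $h=h_{j+1}$ and $\alpha\ge\alpha_{j+1}$, so $a_t\ge a^{j+1}$. Finally, $a_0=\lim_ja^j$.

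Hence $\sigma$ has the same residual and the same solution set as (4.1). For $s_{j+1}\le s\le s_j$ we have $s/\alpha_{j+1}\ge1$, and Lemma 4.1 gives
$$\omega_\sigma(s)\ge h_{j+1}-h_{j+2}\ge\omega(s_j)\ge\omega(s).\qquad\square$$

Theorem 5.9 of [13] gives a bound that is uniform over all right-hand sides. For that statement, condition (1.1) is necessary, even if the linear rate is given up.

**Proposition 4.4.** *Suppose that some gauge $\omega$ satisfies*
$$d(y,F(b^1))\le\omega\big(\sup\nolimits_t(b^1_t-\langle a_t,y\rangle)^+\big)$$
*for all $y\in\mathbb R^n_+$ and all bounded $b^1$ with $F(b^1)\neq\emptyset$. Then (1.1) holds.*

*Proof.* Let $a_{ti}>0$. Put $b^1_t:=\|a_t\|$, and set the other right-hand sides to zero. Let $y_i:=\|a_t\|/a_{ti}-1$, with all other coordinates zero. The residual is $a_{ti}$, and the distance is $1$ by (B). So $\omega(a_{ti})\ge1$ for every positive $a_{ti}$. □

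## 5 Global Linear Error Bounds

The staircases have infinitely many steps. We now show that o-minimality, which excludes this, also excludes every other obstruction to a linear bound for $\mu_F$, in every dimension.

**Proposition 5.1.** *Let $F\subset\mathbb R^n_+$ be non-empty, closed, co-normal and definable in an o-minimal structure. There is $k>0$ such that*
$$d(\lambda x,F)\le k(1-\lambda)\qquad(x\in F,\ 0\le\lambda\le1). \tag{5.1}$$

*Proof.* Consider the definable function
$$\nu(x):=\limsup_{\eta\downarrow0}\frac{d((1-\eta)x,F)}{\eta}\le\|x\|,\qquad x\in F.$$

*i) The function $\nu$ is bounded.* Suppose not. By (C), there is a definable curve $\tau\mapsto x(\tau)\in F$ with $\nu(x(\tau))\ge\tau$. By (D), for large $\tau$ it is $C^1$ and has monotone coordinates.

Let $J$ be the set of indices $j$ with $x_j(\tau)\to\infty$. It is non-empty because $\nu(x)\le\|x\|$, and the coordinates outside $J$ are bounded. The functions $x_j'/x_j$, $j\in J$, are definable and eventually positive. By (D), one of them, say $x_i'/x_i$, is eventually the smallest. Put $q:=x_i/x_i'$. For large $\tau$,
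$$x_j-qx_j'\le0\qquad(j\in J). \tag{5.2}$$
We claim that also, for large $\tau$,
$$q\,|x_j'|\le1\qquad(j\notin J). \tag{5.3}$$
Otherwise (D) gives $|x_j'|>(\log x_i)'$ on a half-line. Since $x_j$ is monotone and $\log x_i\to\infty$, integration would make $x_j$ unbounded, a contradiction.

Fix a large $\tau$ and move backwards along the curve. For small $\eta>0$, the point $x(\tau-q(\tau)\eta)$ belongs to $F$, and
$$x(\tau-q(\tau)\eta)-(1-\eta)x(\tau)=\eta\,\big(x(\tau)-q(\tau)x'(\tau)\big)+o(\eta).$$
By (2.1),
$$\nu(x(\tau))\le\big\|\big(x(\tau)-q(\tau)x'(\tau)\big)^+\big\|.$$
By (5.2) and (5.3), the right-hand side stays bounded as $\tau\to\infty$. This contradicts $\nu(x(\tau))\ge\tau$.

*ii) Any $k\ge\sup_F\nu$ satisfies (5.1).* Fix $x\in F$. The function $g(u):=d(e^{-u}x,F)$ is Lipschitz on $\mathbb R_+$, and $g(0)=0$. If $z\in F$ is nearest to $e^{-u}x$, then, as $v\downarrow0$,
$$g(u+v)\le e^{-v}g(u)+d(e^{-v}z,F)\le e^{-v}g(u)+kv+o(v).$$
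Hence $g'\le k-g$ almost everywhere, so $e^u(g(u)-k)$ is non-increasing. This gives $g(u)\le k(1-e^{-u})$, which is (5.1) for $\lambda>0$. The case $\lambda=0$ follows by continuity. □

In the next theorem, definability is required only of the set $F$. It holds in particular when the set of data $\{(a_t,b_t):t\in T\}$ is definable. The perturbations need not be definable.

**Theorem 5.2.** *Let $\sigma$ be consistent, with $F$ definable in an o-minimal structure, and let $k$ be as in (5.1).*

*(i) If $\beta>0$, then for all $y\in\mathbb R^n_+$ and $b^1\in\mathbb R^T_+$,*
$$d(y,F)\le\frac k\beta\,r(y),\qquad d_H(F(b^1),F)\le\frac k\beta\,\sup_t|b^1_t-b_t| .$$

*(ii) If $\sigma$ is merely stable, then $d(y,F)\le2\sqrt{k\,r(y)/\delta}$ for all $y\in\mathbb R^n_+$.*

*Proof.* By (5.1), $\mu_F(\eta)\le k\eta$, and $d(y,F)\le d(\mathbf 0,F)\le k$ for all $y$.

(i) The first inequality follows from Lemma 2.1(i) if $r(y)<\beta$, and from $d(y,F)\le k$ otherwise.

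For the second, let $s:=\sup_t|b^1_t-b_t|$ be finite. Points of $F(b^1)$ have residual at most $s$, so $\operatorname{ex}(F(b^1),F)\le ks/\beta$. With $\Lambda:=1+s/\beta$ we have $\Lambda F\subset F(b^1)$. Hence, for $x\in F$,
$$d(x,F(b^1))\le\Lambda\,d(x/\Lambda,F)\le k(\Lambda-1)=ks/\beta .$$

(ii) The inequality $d(y,F)\le k\eta+r(y)/(\eta\delta)$ holds for $0<\eta<1$ by Lemma 2.1(ii). It also holds for $\eta\ge1$, because $d(y,F)\le k$. Now minimize over $\eta>0$. □

We can now locate the threshold.

**Theorem 5.3.** *Fix $n\ge2$, $m\ge1$ and a class $C\{M\}$. Let $\mathcal S$ be the family of consistent systems in $\mathbb R^n_+$ with $T=[0,1]^m$, all data in $C\{M\}$, and $b_t>0$ for all $t$. The following are equivalent:*

*(i) $C\{M\}$ is quasianalytic;*

*(ii) every $\sigma\in\mathcal S$ has a global linear error bound;*

*(iii) there is a gauge $\omega$ such that every $\sigma\in\mathcal S$ satisfies $\omega_\sigma(s)=O(\omega(s))$ as $s\downarrow0$.*

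*Proof.* Assume (i). By (E), the solution set of each $\sigma\in\mathcal S$ is definable, and $\beta>0$ by compactness. So Theorem 5.2(i) gives (ii). Clearly (ii) implies (iii).

If (i) fails and $\omega$ is any gauge, apply Theorem 4.3 to $\sqrt\omega$. Add $n-2$ variables with zero coefficients and $m-1$ parameters on which the data do not depend. The resulting system belongs to $\mathcal S$ and has $\omega_\sigma(s)/\omega(s)\to\infty$. So (iii) fails. □

**Example 5.4.** The system $\{\max\{tx_1,(1-t)x_2\}\ge1,\ t\in T\}$ violates (1.1) for both $T=[0,\frac12]$ and $T=\{\frac12,\frac13,\frac14,\dots\}$. In the first case it has a global linear error bound, by Theorem 5.2. In the second, Lemma 4.1, applied at $t=1/\lceil s^{-1/3}\rceil$, gives $\omega_\sigma(s)\ge s^{2/3}/6$ for $0<s<1$.

**Remark 5.5.** The finiteness property behind o-minimality is needed. Suppose that an expansion of the real field defines an open subset of $\mathbb R$ with infinitely many components. After a semialgebraic homeomorphism, we may assume that this set lies in $]0,\frac12[$. The lengths of its components form a definable set $\{h_1>h_2>\dots\}$ with $h_j\to0$. The staircase system with $\alpha_j=h_j$ is then definable, and $\omega_\sigma(s)/s\to\infty$ by Lemma 4.1.

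**Remark 5.6.** The hypothesis $\beta>0$ cannot be omitted in Theorem 5.2(i). The stable system $\{\max\{tx_1,(1-t)x_2\}\ge t(1-t),\ t\in[0,1]\}$ describes the set $x_1+x_2\ge1$. At $y=(1-s,0)$ the distance is $s/2$ and the residual is $s^2/4$.

**Remark 5.7.** The Hausdorff estimate does not extend to perturbations of the $a_t$. Take $a_t=(t^p,1-t)$ and $b_t=1$ on $[0,\frac12]$, so that $\inf\{x_2:x\in F\}=1$. Replacing $t^p$ by $(t^p-\varepsilon)^+$ forces $x_2\ge1+\varepsilon^{1/p}$ for small $\varepsilon$. Replacing it by $t^p+\varepsilon$ makes $(1/\varepsilon,0)$ feasible, and this point is at distance at least $1$ from $F$.

## 6 Max-type Systems on Other Cones

Let $K\subset\mathbb R^n$ be a *proper cone*, that is, a closed pointed convex cone with non-empty interior. Fix $v\in\operatorname{int}K$. Writing $u\cdot x$ for the ordinary scalar product, let
$$D:=\{u:\ u\cdot v=1,\ u\cdot x\ge0\text{ for all }x\in K\},$$
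which is a compact convex set. The max-type function associated with $c\in\operatorname{int}K$ is
$$m_c(x):=\min\{\lambda:\lambda c-x\in K\}=\max_{u\in D}\frac{u\cdot x}{u\cdot c},\qquad x\in K .$$
On the orthant it is $\max_ix_i/c_i$. On the positive semidefinite cone it is the largest eigenvalue $\lambda_{\max}(C^{-1}X)$.

For a system $\sigma=\{m_{c_t}(x)\ge1,\ t\in T\}$ on $K$, we define $F$, $r$ and $\omega_\sigma$ as before, with $K$ in place of $\mathbb R^n_+$. If $x\in F$, then $2x$ satisfies every inequality with slack at least $1$. So a consistent system always has a strong Slater point.

**Theorem 6.1.** *Every consistent system $\{m_{c_t}(x)\ge1,\ t\in T\}$ on $K$ satisfies $\omega_\sigma(0+)=0$ if and only if $K$ is polyhedral. In that case, each such system whose solution set is definable in an o-minimal structure has a global linear error bound.*

*Proof.* ($\Leftarrow$) Write $K=\{x:Gx\ge\mathbf 0\}$, where $G$ is an injective $N\times n$ matrix with $Gv=\mathbf 1$. The set $F':=GF+\mathbb R^N_+$ is closed and co-normal, and it is definable if $F$ is.

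Let $y\in K$ and $w\in F'$, say $w\ge Gz$ with $z\in F$. Then $y+\|w-Gy\|v\in z+K\subset F$. Therefore $d(y,F)\le\|v\|\,d(Gy,F')$.

By homogeneity, the points with residual at most $s<1$ form the set $(1-s)F$. So $\omega_\sigma(s)\le\|v\|\mu_{F'}(s)$. Both conclusions follow from Lemma 3.1 and Proposition 5.1, since $d(\cdot,F)\le d(\mathbf 0,F)$ on $K$.

($\Rightarrow$) If $K$ is not polyhedral, then $D$ is not a polytope. By Straszewicz's theorem [15, Theorem 18.6], exposed points are dense among extreme points, so $D$ has infinitely many exposed points. Choose distinct ones $u^1,u^2,\dots$ converging to a point outside the sequence.

Since $u\cdot v=1$ on $D$, an affine function exposing $u^j$ can be written as $u\mapsto u\cdot y^j$, non-negative on $D$ and zero only at $u^j$. In particular, $y^j\in K$. The closure of $\{u^l:l\ne j\}$ is compact and omits $u^j$. After scaling $y^j$, we may therefore assume that $u^l\cdot y^j\ge j$ for all $l\ne j$.

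Put $c^j:=y^j+v$ and $\sigma:=\{m_{c^j}(x)\ge1,\ j\ge1\}$. Since $u^j\cdot c^j=1$, the point $v$ is a solution. For $l\ne j$, testing with $u^l$ gives
$$m_{c^l}(y^j)\ge j,\qquad m_{c^j}(y^j)\ge\frac j{j+1}.$$
So $r(y^j)\to0$.

Choose $\rho>0$ so that the closed ball of radius $\rho$ about $v$ lies in $\operatorname{int}K$. If $x\in K$ and $\|x-y^j\|\le\rho$, then $c^j-x\in\operatorname{int}K$, and so $m_{c^j}(x)<1$. Thus $d(y^j,F)\ge\rho$ for every $j$. □

On the semidefinite cone, even polynomial data do not help.

**Example 6.2.** On the $2\times2$ positive semidefinite matrices, with the operator norm, consider
$$\lambda_{\max}(A_tX)\ge1,\qquad A_t=\begin{pmatrix}t^2+t^3&-t\\-t&1\end{pmatrix},\qquad 0<t\le1 .$$
The identity matrix $I$ is a solution. For $0<\tau<1/4$, let $w=(1,\tau)^{\top}$ and $Y=(1-\tau)\tau^{-3}ww^{\top}$. By convexity of $t^3$,
$$w^{\top}A_tw=(t-\tau)^2+t^3\ge\tau^3-\tfrac94\tau^4,$$
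so $r(Y)\le4\tau$.

On the other hand, $A_\tau=LL^{\top}$, where $L$ has columns $(-\tau,1)^\top$ and $(\tau^{3/2},0)^\top$, and
$$L^{\top}\big(Y+\tfrac12I\big)L=\begin{pmatrix}\frac12(1+\tau^2)&-\frac12\tau^{5/2}\\-\frac12\tau^{5/2}&1-\tau+\frac12\tau^3\end{pmatrix}.$$
Both absolute row sums are smaller than $1$. Hence every $X\preceq Y+\frac12I$ violates the inequality with index $\tau$, and $d(Y,F)\ge\frac12$.
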